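# A Short Proof of the Competitive Ratios for Dynamic Provisioning in Power-Proportional Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data center can save energy by switching idle servers off, but every switch has a price. Lu and Chen studied this trade-off for identical servers of constant power, with exact workload predictions over a fraction $\alpha\in[0,1]$ of the break-even time. They gave online algorithms with competitive ratios $2-\alpha$, $(e-\alpha)/(e-1)$ and $e/(e-1+\alpha)$, the last two randomized against an oblivious adversary. They also showed that the first and third ratios are optimal under their dispatching rule. We give a short, self-contained proof of this theorem. One piecewise linear function of the workload gives the offline cost and bounds the online costs, and the product rule yields both randomized ratios. An exponential distribution replaces the linear program of the original lower bound, and our lower bounds hold for every dispatching rule. We also make two corrections. One probability in the third algorithm is misprinted. In addition, the guarantees need an additive constant, which we determine, when the workload ends below its initial level.

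## I. Introduction

An idle server draws a large share of its peak power [1], so a data center with fluctuating demand benefits from turning servers off. Restarting them is costly, and the operator seldom knows how long a lull will last. *Dynamic provisioning* is the problem of making these decisions online.

For one server without predictions this is ski rental, whose optimal ratios are $2$ for deterministic algorithms [2] and $e/(e-1)$ for randomized ones [3]. For many servers with convex operating costs, Lin *et al.* [4] gave a 3-competitive algorithm. Lu and Chen [5] considered constant power consumption and a prediction window. Their main theorem [5, Theorem 7] gives the three ratios above, with two matching lower bounds. A journal version with Andrew followed [6].

Tu *et al.* [7] later sliced the demand into unit layers. In a discrete-time model with more general costs, they obtained a ratio of the form $2-\alpha$ and showed it optimal among all deterministic algorithms. Theirs is the closest simplification we know, but these results do not include the randomized ratios.

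The proof in [5] classifies segments of the workload into four types, constructs an optimal schedule recursively, and solves a family of linear programs. This raises two questions:

- Can the ratios be derived without analyzing the structure of optimal schedules?
- Does the randomized lower bound depend on how jobs are dispatched?

The answers are yes and no, respectively. Our contributions are as follows.

- We attach a *gap* to every job departure and set $F(s)=\sum\min(g,s)$, summed over the gap lengths $g$. In suitable units, and apart from a common term, the optimum is $F(1)$, while a server rule with threshold $s$ costs at most $F(s)+(1-\alpha)F'(s)$. Each of the three ratios then takes one or two lines.
- We show that on a simple family of workloads every online algorithm pays at least as much as a threshold rule. Both lower bounds follow, for arbitrary dispatching.
- We account for the boundary conditions. The ratios hold with no additive term if the workload ends at or above its initial level. Otherwise they hold with an additive constant that in general cannot be dropped.

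Section II states the model. Section III treats the offline problem, and Section IV presents the main theorem and compares the proofs. Section V concludes. The proofs are in the Appendix and use no outside results.

## II. Problem Formulation

### A. Model and Units

We use the continuous-time model of [5]. There are sufficiently many identical servers, each able to hold one job. A server that is on costs $P>0$ per unit time. Turning it on costs $\beta_{on}\ge0$, and turning it off costs $\beta_{off}\ge0$. The break-even time is $\Delta=(\beta_{on}+\beta_{off})/P>0$. We choose the units of time and cost so that

$$P=\beta_{on}+\beta_{off}=\Delta=1 .$$

The *workload* $a(t)$ is the number of jobs present at time $t\in[0,T]$. It is a right-continuous step function with finitely many jumps, each of size one. Initially $a(0)$ servers are busy and the others are off. If an event occurs at time $0$, initial values are read just before it.

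### B. Cost and Competitive Ratio

A *schedule* $x(t)$ counts the servers that are on. It is an integer-valued, right-continuous step function with finitely many jumps, satisfying

$$x\ge a,\qquad x(0)=a(0),\qquad x(T)=a(T).$$

If it makes $U$ turn-ons and $D$ turn-offs, its cost is $\int_0^T x+\beta_{on}U+\beta_{off}D$. Let $\mathrm{OPT}$ be the least possible cost. Since $U-D=a(T)-a(0)$,

$$\mathrm{cost}(x)=K+\int_0^T(x-a)+D,\qquad K:=\int_0^T a+\beta_{on}\big(a(T)-a(0)\big). \tag{1}$$

So, beyond the fixed amount $K$, a schedule pays for its idle time and pays $1$ per turn-off.

Fix $\alpha\in[0,1]$ and write $b=1-\alpha$. A deterministic *online algorithm* produces a schedule in which $x(t)$ depends only on $T$ and the workload up to time $t+\alpha$. A randomized algorithm is a random choice of a deterministic one, made independently of the workload.

An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{cost}]\le c\cdot\mathrm{OPT}+B$ for all $T$ and all workloads. The constant $B$ may depend on the model parameters and on $a(0)$, but on nothing else.

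## III. Optimal Cost and Offline Algorithm

### A. Gaps and a Bound on the Optimum

Suppose a departure at time $t$ lowers $a$ from $k$ to $k-1$, and let $t'$ be the first later time at which $a$ returns to $k$. We call $[t,t')$ a *gap* of *level* $k$ and *length* $g=t'-t$. If $a$ never returns to $k$, the gap is $[t,T]$ and we set $g=\infty$. Throughout a gap of level $k$ we have $a<k$, and gaps of the same level are disjoint.

For $s\ge0$ define

$$F(s)=\sum_{\text{gaps}}\min(g,s),\qquad N(s)=\#\{\text{gaps with } g>s\}.$$

The function $F$ is continuous and piecewise linear, and its right derivative is $N$.

**Lemma 1.** *Every schedule costs at least $K+F(1)$.*

*Proof:* See Appendix A.

### B. An Offline Algorithm Meeting the Bound

All the algorithms of [5] use *last-empty-server-first* dispatching. The servers without a job, whether idle or off, are kept on a stack. A server is pushed when its job departs. An arriving job goes to the top server, which is popped and, if necessary, turned on. No job ever migrates.

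**Lemma 2.** *Under this rule, the server emptied at the start of a gap receives its next job exactly at the end of that gap. If $g=\infty$, it receives no further job.*

*Proof:* See Appendix B.

In particular, a server can read from the predicted workload whether its next job falls within the prediction window.

The offline algorithm **A0** of [5] leaves an emptied server idle if $g\le1$, and otherwise turns it off at once. By Lemma 2 it pays $\min(g,1)$ for each gap. Together with Lemma 1, this recovers [5, Theorem 5].

**Theorem 3.** *Algorithm **A0** is optimal, and $\mathrm{OPT}=K+F(1)$.*

## IV. Online Provisioning with a Prediction Window

### A. The Algorithms and Their Cost

The three online algorithms differ only in the distribution of a waiting time.

---

**Online Algorithms A1, A2 and A3 of [5]**

**Dispatcher:** use last-empty-server-first.

**Each server:** on becoming empty, draw a waiting time $Z$ and stay idle for that long. If no job has come by then, inspect the next $\alpha$ time units. Stay idle if a job is due in that window, and turn off otherwise. At time $T$, any idle server turns off.

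- **A1:** $Z=b$.
- **A2:** $Z$ has density $e^{z/b}/((e-1)b)$ on $[0,b]$.
- **A3:** $Z=0$ with probability $\alpha/(e-1+\alpha)$, and otherwise $Z$ is drawn as in **A2**.

For $\alpha=1$, all three take $Z=0$.

---

In [5] the probability of $Z=0$ in **A3** is printed as $1-\alpha/(e-1+\alpha)$. That is the mass of the continuous part given there, so the value above is the one that makes the total mass one.

Call $S=Z+\alpha$ the *threshold*. A server turns off exactly when its gap is longer than its threshold, and it then pays at most $Z+1=S+b$. This suggests the notation

$$\varphi(s,g)=\min(g,s)+b\cdot\mathbf 1[g>s],\qquad H(s)=\sum_{\text{gaps}}\varphi(s,g)=F(s)+bN(s).$$

**Lemma 4.** *Each of the three algorithms satisfies $\mathbb E[\mathrm{cost}]\le K+\mathbb E[H(S)]$.*

*Proof:* See Appendix C.

### B. Competitive Ratios

**Theorem 5.** *Let $\alpha\in[0,1]$, and put*

$$c_1=2-\alpha,\qquad c_2=\frac{e-\alpha}{e-1},\qquad c_3=\frac{e}{e-1+\alpha}.$$

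*(a) For $j=1,2,3$, algorithm **A**$j$ is $c_j$-competitive. More precisely, on every workload,*

$$\mathbb E[\mathrm{cost}]\le c_j\,\mathrm{OPT}+(c_j-1)\,\beta_{on}\,[a(0)-a(T)]^+ . \tag{2}$$

*(b) No deterministic online algorithm is $c$-competitive with $c<c_1$, and no randomized one is $c$-competitive with $c<c_3$. This holds for every dispatching rule, and already for workloads with values in $\{0,1\}$ and $a(0)=a(T)=0$.*

*Proof:* See Appendix D.

**Remarks:** (i) The last term of (2) vanishes when $a(T)\ge a(0)$, which includes any data center that starts empty. It also vanishes when $\beta_{on}=0$ or $\alpha=1$.

(ii) The term is absent from [5], whose proof charges $\beta_{on}+\beta_{off}$ for a server's final shutdown although no restart follows. It cannot be omitted. Take a single job that is present at time $0$ and leaves at time $\varepsilon$, with $T\ge1+\varepsilon$. Then $\mathrm{OPT}=\varepsilon+\beta_{off}$. Each algorithm has $\mathbb E[Z]=c_j-1$, so its expected cost is $\varepsilon+\beta_{off}+c_j-1$. The two sides of (2) therefore differ by only $(c_j-1)\varepsilon$. For $\beta_{on}>0$, $\alpha<1$ and small $\varepsilon$, the purely multiplicative bound is false.

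(iii) At $\alpha=1$ all three algorithms coincide with **A0**. Thus, as observed in [5], predictions beyond the break-even time have no further value in this model.

### C. Comparison with Earlier Proofs

The table shows which parts of [5] are replaced.

| Step | In [5] | Here |
|---|---|---|
| Offline optimum | Four segment types, a recursive construction, exchange arguments, and a comparison with **A0** | One dichotomy per gap |
| Dispatching | Induction comparing online and offline runs | One stack invariant |
| Randomized ratios | Integrals over three ranges of gap length, omitted for **A3** | One use of the product rule |
| Randomized lower bound | Discretization, two linear programs, a vertex argument, and a limit | One exponential expectation |

We have consulted only the abstract of the journal version [6], so this comparison is with [5].

Several of our ideas have precedents. Counting level by level is the slicing of Tu *et al.* [7]. They use it to define and solve a subproblem for each layer, whereas we need it for a single inequality. Lemma 2 sharpens the observation in [5] that the stack gives a server the same empty periods online and offline.

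Expressing the cost as a function of a threshold and integrating against an exponential density follows Karlin, Kenyon and Randall [8]. Wang, Li and Liang [9] use that method for cloud reservations, where the constants $c_1$ and $c_3$ arise with $\alpha$ denoting a discount. In the lower bounds, sending a job just after a shutdown and drawing exponential lengths are standard ski-rental devices (cf. [2], [3]), and the averaging step is Yao's principle [10].

What we add is the reduction of the whole theorem to the expression $F+bF'$, together with Lemma 6 below, which extends the reduction to arbitrary algorithms.

## V. Concluding Remarks

For identical constant-power servers with exact predictions, the gap lengths carry all the information needed to analyze the algorithms of Lu and Chen. The same expression governs both directions of the theorem. The exponential density of the threshold turns $F+bF'$ into an exact derivative, and an exponential tail for the gaps makes its expectation constant.

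Lu and Chen asked for the best ratios achievable without restricting the dispatching rule. In this model they are $2-\alpha$ for deterministic algorithms and $e/(e-1+\alpha)$ for randomized ones. Inexact predictions and heterogeneous servers are not covered by our argument.

## Appendix

### A. Proof of Lemma 1

Split the idle time and the turn-offs in (1) by level:

$$\int_0^T(x-a)=\sum_{k\ge1}\big|\{u: a(u)<k\le x(u)\}\big|,\qquad D=\sum_{k\ge1}\#\{u: x(u^-)\ge k>x(u)\}.$$

Consider a gap of level $k$. Just before it, $x\ge a=k$.

If $x$ falls below $k$ during the gap, the gap contributes at least $1$ to the $k$th term of the second sum. Otherwise the gap has finite length, because $x(T)=a(T)$, and it contributes $g$ to the $k$th term of the first sum.

Gaps of one level are disjoint, so nothing is counted twice. Hence $\mathrm{cost}(x)\ge K+\sum\min(g,1)=K+F(1)$. ∎

### B. Proof of Lemma 2

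Let the gap have level $k$. As long as the server remains on the stack, exactly $k-1-a(u)$ servers lie above it at time $u$. This holds when it is pushed, and each later push or pop preserves it. The server is therefore popped by the first arrival that raises $a$ from $k-1$ to $k$. ∎

### C. Proof of Lemma 4

Servers that are initially off stay off until their first job. So, by Lemma 2, each idle period and each turn-off belongs to one gap.

If $g\le S$, the next job either arrives during the wait or appears in the window. The server stays on and pays $g$. If $g>S$, it idles for at most $Z$ and turns off once, paying at most $Z+1=S+b$.

In both cases it pays at most $\varphi(S,g)$. The distribution of $S$ is the same for every gap, so summing and using (1) proves the lemma. ∎

### D. Proof of Theorem 5

For $\alpha=1$ we have $c_j=1$. Part (a) is then Theorem 3, and part (b) holds because $\mathrm{OPT}$ is unbounded on the stated workloads. From now on assume $b>0$.

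**Part (a).** Two inequalities hold gap by gap:

$$sN(s)\le F(s),\qquad \alpha F(1)\le F(\alpha).$$

For **A1**, the threshold is $S=1$, and

$$H(1)=F(1)+bN(1)\le(1+b)F(1)=c_1F(1).$$

For **A2**, the threshold has density $e^{(s-\alpha)/b}/((e-1)b)$ on $[\alpha,1]$. By the product rule, $e^{(s-\alpha)/b}H(s)/b$ is the derivative of $e^{(s-\alpha)/b}F(s)$ except at finitely many points. Therefore

$$\mathbb E[H(S)]=\frac{eF(1)-F(\alpha)}{e-1}\le c_2F(1).$$

For **A3**, note that $\alpha H(\alpha)=\alpha F(\alpha)+b\,\alpha N(\alpha)\le(\alpha+b)F(\alpha)=F(\alpha)$. Mixing the threshold $\alpha$ with that of **A2** gives

$$\mathbb E[H(S)]=\frac{\alpha H(\alpha)+eF(1)-F(\alpha)}{e-1+\alpha}\le c_3F(1).$$

By Lemmas 4 and 1,

$$\mathbb E[\mathrm{cost}]\le K+c_jF(1)\le c_j\,\mathrm{OPT}-(c_j-1)K.$$

Since $-K\le\beta_{on}[a(0)-a(T)]^+$, this proves (2).

**Part (b).** Fix an integer $n\ge2$, and set $\varepsilon=1/(n+1)$ and $T=n^2+3$. For $0\le m\le n$ and $g_1,\dots,g_m\in(0,n]$, let $W(g_1,\dots,g_m)$ be the following workload. It has $m+1$ jobs of duration $\varepsilon$. The first arrives at time $1$, and consecutive jobs are separated by gaps of lengths $g_1,\dots,g_m$. All jobs leave before $T$.

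On $W(g_1,\dots,g_n)$ we have $K=1$ and one infinite gap, so Theorem 3 gives

$$\mathrm{OPT}=2+\sum_{i=1}^n\min(g_i,1). \tag{3}$$

**Lemma 6.** *For every deterministic online algorithm there are thresholds $s_i\ge\alpha$, with $s_i$ depending only on $g_1,\dots,g_{i-1}$, such that its cost on $W(g_1,\dots,g_n)$ is at least $\sum_{i=1}^n\varphi(s_i,g_i)$.*

*Proof:* Let $x$ be the algorithm's schedule on this workload, and let job $i$ depart at time $t$. Let $y$ be its schedule on $W(g_1,\dots,g_{i-1})$, where job $i$ is the last job. Since $y(T)=0$, there is a least $z\ge0$ with $y(t+z)=0$. Put $s_i=z+\alpha$.

The two workloads agree before time $t+g_i$, so $x=y$ before time $t+g_i-\alpha$.

If $g_i>s_i$, then within the $i$th gap $x$ keeps a server idle for time $z$ and then turns it off. It pays at least $z+1=s_i+b$.

If $g_i\le s_i$, then $x\ge1$ on the gap except possibly during its last $\alpha$ time units. It pays at least $g_i$ if it never reaches $0$ in the gap, and at least $(g_i-\alpha)+1\ge g_i$ if it does.

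Summing over $i$ and using (1) proves the lemma. ∎

*Deterministic algorithms.* Choose $g_i=\min(s_i+\varepsilon,\,n)$ for $i=1,\dots,n$ in turn. Then $\varphi(s_i,g_i)$ equals $s_i+b$ if $g_i>s_i$, and equals $n\ge2$ otherwise. In both cases it is at least $1$, and

$$\varphi(s_i,g_i)\ge(1+b)\min(s_i,1)\ge c_1\big(\min(g_i,1)-\varepsilon\big).$$

By Lemma 6 and (3), the cost is at least $n$ and at least $c_1(\mathrm{OPT}-3)$. Letting $n\to\infty$ rules out every ratio below $c_1$.

*Randomized algorithms.* Let $g_i=\min(\alpha+bY_i,\,n)$, where the $Y_i$ are independent exponential variables of mean $1$. For $\alpha\le s<n$,

$$\Pr[g_i>s]=e^{-(s-\alpha)/b},\qquad \mathbb E[\min(g_i,s)]=1-b\,e^{-(s-\alpha)/b}. \tag{4}$$

Hence $\mathbb E[\varphi(s,g_i)]=1$ for all such $s$. For $s\ge n$,

$$\mathbb E[\varphi(s,g_i)]=\mathbb E[g_i]=1-b\,e^{-(n-\alpha)/b}\ge1-e^{1-n}\ge1-1/n.$$

Fix the algorithm's random choices. Then $s_i$ is independent of $g_i$, so Lemma 6 shows that the expected cost is at least $n-1$. The same bound holds after averaging over those choices.

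Taking $s=1$ in (4) gives $\mathbb E[\min(g_i,1)]=1-b/e=1/c_3$, so $\mathbb E[\mathrm{OPT}]=2+n/c_3$ by (3). A $c$-competitive algorithm must therefore satisfy

$$n-1\le c\,(2+n/c_3)+B\qquad\text{for all } n\ge2,$$

which forces $c\ge c_3$. ∎
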